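# A nearly quadratic lower bound for Fejér monotone algorithms with the trust region property for large-scale nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For large-scale monotone equations $h(x)=0$, the analysis of conjugate gradient projection algorithms rests on two properties: the trial points stay within distance $\Lambda\|h(x_k)\|/L$ of the iterate, where $\Lambda\ge1$, and no step increases the distance to any solution. We determine, up to a power of a logarithm, the best worst-case complexity of deterministic algorithms with these two properties on $1/L$-cocoercive equations. Let $R$ bound the initial distance to a solution, let $\varepsilon$ be the required residual, and put $X=LR/(\Lambda\varepsilon)$. If $X$ exceeds an absolute constant and the dimension is at least $X$, then (i) every such algorithm needs more than $X^2/(\log X)^{88}$ iterations, even if it has unlimited memory and sees $h$ on the whole of every trust region, and (ii) a single smooth equation keeps all the iterates and trial points of all these algorithms above the tolerance for that long. The proximal point algorithm needs at most $\lceil X^2\rceil$ iterations, whereas the Halpern iteration, which is not Fejér monotone, needs $O(LR/\varepsilon)$.

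**MSC:** 65H10; 90C60; 47H05

**Keywords:** Monotone equations; Conjugate gradient projection; Fejér monotonicity; Trust region property; Lower complexity bound

## 1 Introduction

Large systems of nonlinear equations are often solved by algorithms that store no matrices and use only values of the map. The model is

$$h(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $h$ is monotone and $L$-Lipschitz continuous. A large literature combines conjugate gradient directions with the projection technique of Solodov and Svaiter [1] (see [2–5]). The three-term algorithm of Yuan and Hu [4, Algorithm 5.1] is typical. Its direction has the trust region property $\|d_k\|\le c\|h(x_k)\|$. A backtracking line search finds a point $w_k=x_k+\alpha_kd_k$ with $\alpha_k\le\bar\alpha$, and the next iterate is

$$x_{k+1}=x_k-\frac{\langle h(w_k),x_k-w_k\rangle}{\|h(w_k)\|^2}\,h(w_k). \tag{1.2}$$

Thus every trial point $w$ satisfies

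$$\|w-x_k\|\le \Lambda\|h(x_k)\|/L \tag{1.3}$$

with $\Lambda=\max\{1,c\bar\alpha L\}$. Moreover, the iterates are Fejér monotone [4, Lemma 6.1]:

$$\|x_{k+1}-z\|\le\|x_k-z\|\quad\text{whenever } h(z)=0. \tag{1.4}$$

The same two properties hold for the extragradient algorithm [6], the proximal point algorithm with bounded parameters [7], and the Krasnosel'skiĭ–Mann iteration. Property (1.4) also underlies much of the theory of operator splitting [8, 9].

To reach $\|h(x)\|\le\varepsilon$ from distance $R$, these classical algorithms take $O((LR/\varepsilon)^2)$ iterations. The Halpern iteration and related anchored algorithms take only $O(LR/\varepsilon)$ iterations [10–12], which is optimal [13], but they give up (1.4). This raises the question of whether a better direction, a better line search, or a longer memory can give the same speed while keeping (1.3) and (1.4).

The closest lower bounds that we know concern particular recurrences. Gu and Yang [14] found the exact rate of the proximal point algorithm. Golowich et al. [15, 16] treated stationary linear iterations with a fixed finite memory. Contreras and Cominetti [17] treated Krasnosel'skiĭ–Mann iterations in normed spaces. For the update (1.2), a slow rotation of the plane already gives a quadratic bound. However, no example of fixed dimension can answer the general question. In each fixed dimension, a Fejér monotone algorithm that remembers all its hyperplanes takes only $O(LR/\varepsilon)$ iterations (see Sect. 6).

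In this paper, we show that the answer is negative for large-scale problems. Put $X=LR/(\Lambda\varepsilon)$, and suppose that $X$ exceeds an absolute constant and that $n\ge X$. We prove the following results.

- Every deterministic algorithm that satisfies (1.3) and (1.4) on the cocoercive equations needs more than $X^2/(\log X)^{88}$ iterations in the worst case. Its directions, line search, memory, and output rule are arbitrary.
- For the iterates and trial points, one smooth equation gives this bound for all these algorithms at once.
- The exponent 2 is exact, both in $1/\varepsilon$ and in $1/\Lambda$.
- On this equation, the same bound holds for every sequence that stays within its initial distance of the solution and moves by nonnegative combinations of the vectors $-h(w)$ observed in the regions (1.3).

Section 2 defines the class of algorithms. Section 3 constructs the hard equation, and Sect. 4 establishes its characteristics. The lower bounds are proved in Sect. 5, and their sharpness and scope are discussed in Sect. 6. Throughout, $\log$ is the natural logarithm, and $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

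## 2 Fejér monotone algorithms with the trust region property

Let $\mathcal H(L,R,x_0)$ be the set of maps $h:\mathbb R^n\to\mathbb R^n$ that have a zero within distance $R$ of $x_0$ and are $1/L$-cocoercive:

$$\langle h(x)-h(y),x-y\rangle\ge\|h(x)-h(y)\|^2/L\quad\text{for all }x,y. \tag{2.1}$$

Such maps are monotone and $L$-Lipschitz continuous, so a lower bound for them applies to (1.1).

---

**Algorithm 2.1** General algorithm with the trust region property

- Step 1: Given $x_0$, $L,R,\varepsilon>0$, and $\Lambda\ge1$, let $k=0$.
- Step 2: Read $h$ on the ball $B_k=\{w:\|w-x_k\|\le\Lambda\|h(x_k)\|/L\}$, and put $U_k=B_0\cup\dots\cup B_k$.
- Step 3: By an arbitrary deterministic rule, compute $x_{k+1}$ and an output $\hat x_k$ from the data of Step 1, the points $x_0,\dots,x_k$, and the restriction of $h$ to $U_k$.
- Step 4: Increase $k$ by one and go to Step 2.

---

**Assumption 1** For every $x_0$ and every $h\in\mathcal H(L,R,x_0)$, the iterates of Algorithm 2.1 satisfy (1.4).

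No condition is imposed on $\hat x_k$. It may, for example, be an average or an extrapolation of earlier points.

Inequality (2.1) says that $I-2h/L$ is nonexpansive. By Kirszbraun's theorem [18], a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Hence a map that satisfies (2.1) on a subset extends to one that satisfies it everywhere. This use of the theorem is standard in performance estimation [19]. We combine it with Fejér monotonicity with respect to a ray (compare [20]).

**Lemma 2.1** *If Assumption 1 holds and $h\in\mathcal H(L,R,x_0)$, then*

$$x_k-x_{k+1}\in\overline{\operatorname{cone}}\;h(U_k), \tag{2.2}$$

*where $\overline{\operatorname{cone}}$ denotes the closed convex conical hull.*

*Proof* Let $x^*$ be a zero of $h$ with $\|x_0-x^*\|\le R$. Let $d$ satisfy $\langle h(w),d\rangle\le0$ for all $w\in U_k$. For these $w$ and all $\lambda\ge0$, we have

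$$\langle h(w),w-x^*-\lambda d\rangle\ge\langle h(w),w-x^*\rangle\ge\|h(w)\|^2/L.$$

Thus the map that equals $h$ on $U_k$ and zero on the ray $\{x^*+\lambda d:\lambda\ge0\}$ is well defined and satisfies (2.1). Extend it to $\tilde h\in\mathcal H(L,R,x_0)$. The algorithm generates the same points $x_0,\dots,x_{k+1}$ for $\tilde h$ as for $h$.

Apply (1.4) to $z=x^*+\lambda d$, square, and let $\lambda\to\infty$. We obtain $\langle x_k-x_{k+1},d\rangle\le0$. The bipolar theorem gives (2.2). □

## 3 New system of nonlinear equations

Our equation transports a bump along a long grid. The bump keeps its norm, so it does not approach the solution $0$. It also never returns to an earlier position, so old values of the map are of little use. For a linear transport operator, an algorithm could use its trial points to place a second bump ahead of the first. We prevent this by switching off the interaction between small coordinates. Thresholds play a similar role in the zero-chain constructions of [21], and we control propagation by exponential weights, as in the argument of Combes and Thomas [22].

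In Sects. 3–5, $p$ is an integer larger than a sufficiently large absolute constant, and

$$\delta=p^{-3},\quad r=2^{-p},\quad \sigma=p^2r,\quad \rho=p^{15}r,\quad N=4^pp^{-73}. \tag{3.1}$$

Note that $N\rho^2=p^{-43}$. Let $G=\delta\mathbb Z\cap[-p,2^p]$, and let $\mathbb H$ be the space of real functions on $G$. We use the inner products

$$\langle x,y\rangle=\delta\sum_{s\in G}x(s)y(s),\qquad \langle x,y\rangle_*=\delta\sum_{s\in G}e^{2ps}x(s)y(s),$$

their norms $\|\cdot\|$ and $\|\cdot\|_*$, and the maximum norm $\|\cdot\|_\infty$. The first inner product is the Euclidean structure of $\mathbb H$.

The central difference formula of order $2p$ is

$$Df(s)=\sum_{j=1}^pa_j\big(f(s+j\delta)-f(s-j\delta)\big),\qquad a_j=\frac{(-1)^{j+1}}{j\delta}\binom{2p}{p+j}\Big/\binom{2p}{p}.$$

Here $|a_j|\le p^3$, so $D$ has norm at most $2p^4$ on both $\ell^2(\delta\mathbb Z)$ and $\ell^\infty(\delta\mathbb Z)$. For $x\in\mathbb H$, extend $x$ by zero and let $Kx$ be the restriction of $Dx$ to $G$. Then $K$ is skew-symmetric.

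**Lemma 3.1** *If $f$ is entire and $|f|\le B$ on the disc $|z-s|\le1$, then*

$$|Df(s)-f'(s)|\le rB. \tag{3.2}$$

*Moreover, every $x\in\mathbb H$ satisfies*

$$\langle Kx,x\rangle_*\ge-(p+r)\|x\|_*^2. \tag{3.3}$$

*Proof* We have $De^{\mathrm i\zeta s}=\mathrm i\omega(\zeta)e^{\mathrm i\zeta s}$, where $\omega(\zeta)=2\sum_ja_j\sin(j\delta\zeta)$. The binomial theorem gives

$$\omega'(\zeta)=1-c_p\sin^{2p}(\delta\zeta/2),\qquad c_p=4^p\Big/\binom{2p}p\le2p+1.$$

So $\omega(\zeta)-\zeta$ has a zero of order $2p+1$ at the origin, and $D$ differentiates polynomials of degree at most $2p$ exactly. By Cauchy's estimates, $f$ differs from its Taylor polynomial of degree $2p$ by at most $2Bp^{-4p-2}$ within distance $p\delta=p^{-2}$ of $s$. This gives (3.2).

The convolution operator $e^{ps}De^{-ps}$ has the symbol $\mathrm i\omega(\xi+\mathrm ip)$. By Parseval's identity, (3.3) follows if, for all real $\xi$,

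$$\operatorname{Im}\omega(\xi+\mathrm ip)=p-c_p\int_0^p\operatorname{Re}\sin^{2p}\big(\delta(\xi+\mathrm i\eta)/2\big)\,d\eta\le p+r.$$

Put $z=\sin(\delta(\xi+\mathrm i\eta)/2)$. Then $|\operatorname{Im}z|\le\sinh(p\delta/2)\le p^{-2}$. If $|z|\ge2/p$, the angle between $z$ and the real axis is at most $\pi/(4p)$, and so $\operatorname{Re}z^{2p}\ge0$. Otherwise $|z|^{2p}\le(2/p)^{2p}$. Since $pc_p(2/p)^{2p}\le r$, the inequality holds. □

Fix smooth nondecreasing functions $\chi$ and $\vartheta$ on $[0,\infty)$ such that

- $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$;
- $\vartheta=0$ on $[0,1]$, $\vartheta(\xi)=\xi$ on $[2,3]$, and $\vartheta=4$ on $[5,\infty)$.

Put $\tau(\xi)=\int_0^\xi\chi(|\zeta|/\sigma)\,d\zeta$. This function is smooth, nondecreasing, and 1-Lipschitz. It vanishes on $[-2\sigma,2\sigma]$, and $|\tau(\xi)-\xi|\le3\sigma$. We apply it to vectors coordinatewise.

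A *link* is a pair $\ell=(s,s+j\delta)$ of points of $G$ with $1\le j\le p$. Each point belongs to at most $2p$ links. Write $a_\ell=a_j$ and $x^\ell=(x(s),x(s+j\delta))^T$. Let $\iota_\ell:\mathbb R^2\to\mathbb H$ place two numbers at the points of $\ell$ and zeros elsewhere. With $J(u_1,u_2)^T=(u_2,-u_1)^T$, we have $Kx=\sum_\ell a_\ell\iota_\ell Jx^\ell$. We define

$$\Phi_\ell(u)=a_\ell\,\chi\Big(\frac{|u|}\sigma\Big)Ju+p^5\sigma\,\vartheta\Big(\frac{|u|}\sigma\Big)\frac u{|u|},\qquad F(w)=\sum_\ell\iota_\ell\Phi_\ell(w^\ell)+\sigma\tau(w), \tag{3.4}$$

where $|\cdot|$ is the Euclidean norm of $\mathbb R^2$ and $\Phi_\ell(u)=0$ for $|u|\le\sigma$.

**Lemma 3.2** *The map $F$ is smooth and $p^7$-Lipschitz, $F(0)=0$, and*

$$\langle F(w)-F(w'),w-w'\rangle\ge\sigma\|\tau(w)-\tau(w')\|^2, \tag{3.5}$$

$$\|F(w)-(K+\sigma I)\tau(w)\|_\infty\le Cp^8r. \tag{3.6}$$

*Proof* The second term of $\Phi_\ell$ is the gradient of a convex radial function, and its Jacobian is $p^5I$ on the annulus $2\sigma\le|u|\le3\sigma$. The Jacobian of the first term has norm $O(p^3)$ and is skew-symmetric outside this annulus. Hence $\Phi_\ell$ is monotone and $O(p^5)$-Lipschitz. It follows that $F$ is $O(p^6)$-Lipschitz. Since $\tau$ is nondecreasing and 1-Lipschitz, (3.5) also follows.

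Finally, $|\Phi_\ell(u)-a_\ell Ju|\le3p^3\sigma+4p^5\sigma$ and $\|Kw-K\tau(w)\|_\infty\le6p^4\sigma$. These bounds give (3.6). □

The values available near a point $x$ form the compact convex set

$$V(x)=\operatorname{conv}\{F(w):\|w-x\|\le r\}.$$

**Lemma 3.3** *If $\|x\|\le1$ and $v\in V(x)$, then*

(i) $\|v-Kx\|_\infty\le p^9r$;

(ii) $v(s)=0$ *if* $|x(s')|<\sigma/2$ *for all* $s'\in G$ *with* $|s'-s|\le p^{-2}$;

(iii) $\|v\|_*\le p^7\|x\|_*$;

(iv) $\langle v,x\rangle_*\ge-(p+r)\|x\|_*^2$.

*Proof* All four conditions are convex in $v$. We may therefore take $v=F(w)$ with $\|w-x\|\le r$. Then

$$|w^\ell-x^\ell|\le r/\sqrt\delta\le\sigma/4\quad\text{for every link }\ell. \tag{3.7}$$

Statement (i) follows from (3.6), since $\|\tau(w)-x\|_\infty\le4\sigma$ and $\|\tau(w)\|_\infty\le2p^{3/2}$. In the situation of (ii), every link containing $s$ has $|w^\ell|<\sigma$, so $v(s)=0$.

By (3.7) and the thresholds in (3.4), we have $|\Phi_\ell(w^\ell)|\le Cp^5|x^\ell|$ and $|\tau(w(s))|\le2|x(s)|$. The weights $e^{2ps}$ at the two points of a link differ by a factor of at most $e^{2/p}\le1.1$. The Cauchy–Schwarz inequality now gives $\|v\|_*\le Cp^6\|x\|_*$, which proves (iii).

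For (iv), let $\Omega_\ell$ be the diagonal matrix of the two weights of $\ell$, and let $W_\ell$ be the smaller weight. If $|w^\ell|>\sigma$, then (3.7) gives $(w^\ell)^T\Omega_\ell x^\ell\ge W_\ell|w^\ell|^2/2$. Call $\ell$ *active* if $|w^\ell|>2\sigma$, and put

$$\Sigma=\delta\sigma\sum_{\ell\text{ active}}W_\ell|w^\ell|.$$

The radial terms of (3.4) contribute at least $p^5\Sigma$ to $\langle v,x\rangle_*$. The term $\sigma\tau(w)$ contributes a nonnegative amount, because $\tau(w(s))x(s)\ge0$.

Let $x'$ equal $x$ at the points of the active links and zero elsewhere. We compare the remaining contribution with $\langle Kx',x'\rangle_*$. These two quantities are

$$\delta\sum_\ell a_\ell\chi(|w^\ell|/\sigma)(Jw^\ell)^T\Omega_\ell x^\ell\quad\text{and}\quad\delta\sum_\ell a_\ell\big(J(x')^\ell\big)^T\Omega_\ell(x')^\ell .$$

For an active link, $(x')^\ell=x^\ell$ and $|\chi(|w^\ell|/\sigma)w^\ell-x^\ell|\le4\sigma$. So the two summands differ by at most $Cp^3\sigma W_\ell|w^\ell|$.

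For an inactive link, the first summand is zero. The second is also zero unless $\ell$ meets an active link $\ell'$. In that case its modulus is at most $Cp^3\sigma^2W_\ell\le Cp^3\sigma W_{\ell'}|w^{\ell'}|$. An active link meets at most $4p$ links. Therefore

$$\langle v,x\rangle_*\ge\langle Kx',x'\rangle_*+(p^5-Cp^4)\Sigma\ge-(p+r)\|x'\|_*^2\ge-(p+r)\|x\|_*^2,$$

where we used (3.3). □

## 4 Important characteristics

This section describes $F$ near a bump with the profile

$$b(s)=2\exp(s-e^s),\qquad\gamma_t(s)=b(s-t).$$

A function on $\mathbb R$ is restricted to $G$ when it is used as an element of $\mathbb H$. The substitution $\xi=e^s$ gives

$$\int_{\mathbb R}e^{\mu s}b(s)\,ds=2\mu\quad(\mu=1,2),\qquad\phi(u):=\int_{\mathbb R}b(s)b(s-u)\,ds=\operatorname{sech}^2(u/2).$$

Direct differentiation shows that

$$\phi''\le-0.14\text{ on }[0,1],\qquad\phi'(1)<-0.36,\qquad\phi'(u)\le-0.46e^{-u}\text{ for }u\ge1. \tag{4.1}$$

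For $|\operatorname{Im}z|\le1$ we have $|b(z)|\le2\exp(\operatorname{Re}z-e^{\operatorname{Re}z}/2)$. By Cauchy's estimates and (3.2), the functions $b,b',b'',b'''$, and $Db$ are therefore bounded by $Ce^{-|s|}$.

For a fixed Schwartz function $f$, Poisson summation gives

$$\delta\sum_{s\in\delta\mathbb Z}f(s-t)=\int_{\mathbb R}f+O(\delta^{15}), \tag{4.2}$$

uniformly in $t$. We use this only for $b^2$, $e^sb$, and $e^{2s}b$. If $0\le t\le2^{p-1}+1$, the part of $\gamma_t$ on $\delta\mathbb Z\setminus G$ has norm $O(e^{-p})$. For these $t$, it follows that

$$\|\gamma_t\|^2=1+O(p^{-45}),\qquad\|K\gamma_t\|\le C,\qquad\delta\sum_{s\in G}\gamma_t(s)\le C. \tag{4.3}$$

We say that $x\in\mathbb H$ is *centered at* $t\in[0,2^{p-1}]$ if

$$\|x\|\le1,\qquad\|x-\gamma_t\|\le p^{-21},\qquad x(s)=0\text{ for }s>t+3\log p. \tag{4.4}$$

We write $\psi_x(t)=\langle x,\gamma_t\rangle$ and $\mathcal E_\mu(x)=\langle x,e^{\mu s}\rangle$.

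**Lemma 4.1** *If $x$ is centered at $t$, then, for $\mu,m\in\{1,2\}$ and $u\ge0$,*

$$\mathcal E_\mu(x)=2\mu e^{\mu t}\big(1+O(p^{-15})\big), \tag{4.5}$$

$$\psi_x^{(m)}(t+u)=\phi^{(m)}(u)+O(p^{-3}e^{-u}). \tag{4.6}$$

*Proof* On the set $\{s\in G:s\le t+3\log p\}$, the function $e^{\mu s}$ has norm at most $Cp^{3\mu}e^{\mu t}$. Also, $|b^{(m)}(s-t-u)|\le Ce^{s-t}e^{-u}$. Replace $x$ by $\gamma_t$ on this set. By the Cauchy–Schwarz inequality, the left sides change by $O(p^{-15}e^{\mu t})$ and $O(p^{-18}e^{-u})$, respectively. Extending the resulting sums to $\delta\mathbb Z$ changes them by $O(e^{-p}e^{\mu t})$ and $O(e^{-p}e^{-u})$.

Now (4.5) follows from (4.2). For (4.6), the error of a Riemann sum is at most $\delta$ times the total variation of the integrand. The total variation of $b(s)b^{(m)}(s-u)$ is $O(e^{-u})$. □

The next lemma shows that all values available near $x$ point toward bumps that lie slightly ahead of $x$, after a change of sign.

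**Lemma 4.2** *Let $x$ be centered at $t$, and let $\|x\|_*\le(p^2e^t)^p$. Then every $v\in V(x)$ vanishes for $s>t+3\log p$ and satisfies*

$$\mathcal E_\mu(-v)=\mu\,\mathcal E_\mu(x)\big(1+O(\rho)\big)\quad(\mu=1,2), \tag{4.7}$$

$$\langle v,\gamma_{t+1}\rangle\le-0.35. \tag{4.8}$$

*Moreover, there is $t^+\in[t,t+1]$ such that*

$$\psi_x(t^+)\ge\psi_x(t)-10\rho^2,\qquad\langle v,\gamma_{t'}\rangle\le0\quad\text{for all }v\in V(x),\ t'\ge t^+. \tag{4.9}$$

*Proof* If $e^{s-t}\ge2p^2$, then $|x(s)|\le\delta^{-1/2}e^{-ps}\|x\|_*\le p^{3/2}r<\sigma/2$. The claim about the support follows from Lemma 3.3(ii).

Let $f$ be entire and real on $\mathbb R$. Suppose that $|f(z)|\le Be^{\mu\operatorname{Re}z}$ for $|\operatorname{Im}z|\le1$, where $\mu\in\{1,2\}$. We claim that

$$\langle v,f\rangle=-\langle x,f'\rangle+O(Bp^{9+3\mu}re^{\mu t}). \tag{4.10}$$

The vector $v-Kx$ vanishes for $s>t+3\log p+1$. By Lemma 3.3(i), replacing $v$ by $Kx$ gives an error of the stated size. The function $Dx$ vanishes to the right of $G$, and its part to the left of $G$ contributes $O(Bp^4e^{-p})$ to its lattice inner product with $f$. Summation by parts therefore gives

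$$\langle Kx,f\rangle=-\langle x,Df\rangle+O(Bp^4r).$$

Finally, (3.2) gives $\langle x,Df-f'\rangle=O(Bp^{3\mu}re^{\mu t})$. Since $t\ge0$, this proves (4.10).

Taking $f=e^{\mu s}$ and using (4.5), we obtain (4.7). Taking $f=\gamma_{t'}$, $\mu=1$, and $B=2e^{-t'}$, we obtain

$$\langle v,\gamma_{t'}\rangle=\psi_x'(t')+O(p^{12}re^{t-t'}). \tag{4.11}$$

Together with (4.1) and (4.6), this proves (4.8). It also shows that $\langle v,\gamma_{t'}\rangle\le0$ for $t'\ge t+1$.

On $[t,t+1]$ we have $\psi_x''\le-1/10$, and $\psi_x'(t+1)<-\rho$. Let $t^+$ be the first point of this interval at which $\psi_x'\le-\rho$. Then $\psi_x'\le-\rho$ on $[t^+,t+1]$, and (4.11) gives the second part of (4.9). On $[t,t^+)$ we have $\psi_x'>-\rho$, and $\psi_x'$ is negative only on an interval of length at most $10\rho$. This gives the first part. □

## 5 The lower bound for Algorithm 2.1

Let $\bar x$ be obtained from $\gamma_0$ by setting the coordinates with $s>3\log p$ to zero and normalizing to $\|\bar x\|=1$. The main step is to show that no choice of nonnegative coefficients can destroy this bump within $N$ iterations while staying in the unit ball.

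**Lemma 5.1** *Let $x_0=\bar x$, and suppose that, for all $k\ge0$,*

$$\|x_k\|\le1,\qquad x_k-x_{k+1}\in\overline{\operatorname{cone}}\,\big(V(x_0)\cup\dots\cup V(x_k)\big).$$

*Then, for every $k\le N$, there is $t_k\in[0,2^{p-1}]$ such that $\langle v,\gamma_{t_k+1}\rangle\le-0.35$ for all $v\in V(x_k)$. In particular, $\|v\|\ge1/3$ for these $v$.*

*Proof* Put $t_0=0$. We prove by induction on $k\le N$ that

(a) $x_k$ is centered at $t_k$, and $\psi_{x_k}(t_k)\ge1-p^{-43}-10k\rho^2$;

(b) $t_k\le1+\sqrt N$;

(c) $\|x_k\|_*\le(p^2e^{t_k})^p$.

Once these statements hold for $k$, we let $t_{k+1}$ be the number $t^+$ that Lemma 4.2 provides for $x_k$ and $t_k$. The conclusion then follows from (4.8) and (4.3).

For $k=0$, statement (a) follows from (4.3) and the decay of $b$, and (b) is clear. The function $e^{ps}b(s)$ has maximum $2((p+1)/e)^{p+1}$, and $x_0$ is supported in $[-p,p]$. Hence

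$$\|x_0\|_*\le C\sqrt p\,\big((p+1)/e\big)^{p+1}\le p^p, \tag{5.1}$$

which gives (c).

Now suppose that (a)–(c) hold up to $k$, where $k+1\le N$. By (4.5) and (4.7), the compact set $\operatorname{conv}(V(x_0)\cup\dots\cup V(x_i))$ does not contain zero for $i\le k$. The cone it generates is therefore closed, and we can write

$$x_{i+1}=x_i-\sum_{j\le i}c_{ij}v_{ij},\qquad c_{ij}\ge0,\quad v_{ij}\in V(x_j),\quad 0\le i\le k. \tag{5.2}$$

*Step 1: The next iterate is centered.* For $j\le k$ we have $t_{k+1}\ge t_{j+1}$, so (4.9) gives $\langle v_{kj},\gamma_{t_{k+1}}\rangle\le0$. Thus

$$\psi_{x_{k+1}}(t_{k+1})\ge\psi_{x_k}(t_{k+1})\ge1-p^{-43}-10(k+1)\rho^2\ge1-11p^{-43}.$$

Also, $t_{k+1}\le2+\sqrt N\le2^{p-1}$. By (4.3), the squared distances of $x_k$ and $x_{k+1}$ from $\gamma_{t_{k+1}}$ are at most $23p^{-43}\le p^{-42}$. By Lemma 4.2, both vectors vanish for $s>t_k+3\log p$. Hence both are centered at $t_{k+1}$, and (a) holds for $k+1$.

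The same argument at the earlier indices shows that $x_i$ and $x_{i+1}$ are both centered at $t_{i+1}$ for every $i\le k$.

*Step 2: Long steps and old values have a small total weight.* Define

$$A_i=\mathcal E_1(x_i),\quad Y_i=\frac{\mathcal E_2(x_i)}{A_i^2},\quad q_{ji}=\frac{A_j}{A_i},\quad m_{ij}=\frac{c_{ij}\mathcal E_1(-v_{ij})}{A_i},\quad m_i=\sum_{j\le i}m_{ij}.$$

Then $m_{ij}\ge0$ and $A_{i+1}=(1+m_i)A_i$, so $0<q_{ji}\le1$ for $j\le i$. By Step 1, (4.5), and (4.7),

$$m_i=O(p^{-15}),\qquad Y_i=1+O(p^{-15}),\qquad c_{ij}q_{ji}=m_{ij}\big(1+O(\rho)\big). \tag{5.3}$$

The estimate for $Y_i$ also holds for $i=k+1$. We measure the length of step $i$ and the age of the values it uses by

$$\kappa_i=m_i^2+2\sum_{j\le i}m_{ij}(1-q_{ji}).$$

Apply $\mathcal E_2$ to (5.2) and divide by $A_i^2$. By (4.7) and (5.3),

$$(1+m_i)^2Y_{i+1}=Y_i+2\sum_{j\le i}m_{ij}q_{ji}Y_j+O(\rho m_i).$$

Equivalently,

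$$(1+m_i)^2(Y_i-Y_{i+1})=Y_i\kappa_i+2\sum_{j\le i}m_{ij}q_{ji}(Y_i-Y_j)+O(\rho m_i). \tag{5.4}$$

With all sums taken over $0\le i\le k$, put

$$S=\sum_i\kappa_i,\quad Q=\rho\sum_im_i,\quad T=\sum_i|Y_i-Y_{i+1}|,\quad Z=\sum_i\sum_{j\le i}m_{ij}|Y_i-Y_j|.$$

Divide (5.4) by $(1+m_i)^2$ and sum, first with and then without absolute values. We obtain

$$T\le2S+2Z+CQ,\qquad S/2\le Y_0-Y_{k+1}+2Z+CQ. \tag{5.5}$$

To bound $Z$, we split the pairs $(i,j)$ into two groups. If $q_{ji}\le1-1/p$, then $|Y_i-Y_j|\le Cp^{-14}(1-q_{ji})$. These pairs contribute at most $Cp^{-14}S$.

If $q_{ji}>1-1/p$, we use $|Y_i-Y_j|\le\sum_{\nu=j}^{i-1}|Y_\nu-Y_{\nu+1}|$. Each index $\nu$ in this sum satisfies $q_{\nu i}>1-1/p$. For fixed $\nu$, the indices $i\in(\nu,k]$ with this property form an interval. If the interval is nonempty and $i'$ is its last element, then

$$\sum_{i=\nu+1}^{i'}m_i\le\frac{A_{i'+1}}{A_\nu}-1\le\frac{1+Cp^{-15}}{1-1/p}-1\le\frac2p.$$

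So the second group contributes at most $2T/p$, and $Z\le Cp^{-14}S+2T/p$.

The first inequality of (5.5) now gives $Z\le C(S+Q)/p$. The second then gives $S\le C(p^{-15}+Q)$. By the Cauchy–Schwarz inequality, $Q\le\rho\sqrt{NS}\le p^{-21}\sqrt S$. Consequently,

$$S+Q\le Cp^{-15}, \tag{5.6}$$

where $C$ does not depend on $k$.

By (4.5), $A_{k+1}/A_0=e^{t_{k+1}}(1+O(p^{-15}))$. Hence

$$t_{k+1}\le1+\sum_im_i\le1+\sqrt{NS}\le1+\sqrt N,$$

which is (b).

*Step 3: The weighted norm remains controlled.* Let $M_i=\max_{j\le i}\|x_j\|_*/A_j^p$. For $j\le i$, we have $\|x_j\|_*\le M_iA_i^pq_{ji}$. By Lemma 3.3(iii) and (5.3),

$$\|x_{i+1}-x_i\|_*\le2p^7M_iA_i^pm_i=2p^7M_iA_i^{p-1}(A_{i+1}-A_i). \tag{5.7}$$

The sequences $M_i$ and $A_i$ are nondecreasing. Summing (5.7) therefore gives

$$\|x_i-x_j\|_*\le2p^7M_iA_i^p(1-q_{ji}).$$

By Lemma 3.3(iii) and (iv),

$$\begin{aligned}-\langle v_{ij},x_i\rangle_*&\le(p+r)\|x_j\|_*^2+p^7\|x_j\|_*\|x_i-x_j\|_*\\&\le M_i^2A_i^{2p}q_{ji}\big(p+r+2p^{14}(1-q_{ji})\big).\end{aligned}$$

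Expand $\|x_{i+1}\|_*^2$ by (5.2), and use this inequality, (5.3), and (5.7). We obtain

$$\|x_{i+1}\|_*^2\le M_i^2A_i^{2p}\big(1+2pm_i+Cp\rho m_i+Cp^{14}\kappa_i\big).$$

On the other hand, $A_{i+1}^{2p}\ge A_i^{2p}(1+2pm_i)$. Thus

$$M_{i+1}^2\le M_i^2\big(1+Cp^{14}(\rho m_i+\kappa_i)\big).$$

By (5.6), $M_{k+1}\le e^{C/p}M_0\le2M_0$. Using (5.1), we conclude that

$$\|x_{k+1}\|_*\le2p^p(A_{k+1}/A_0)^p\le2p^p(2e^{t_{k+1}})^p\le(p^2e^{t_{k+1}})^p.$$

This is (c), and the induction is complete. □

We can now state the lower bounds. For an arbitrary sequence $\{x_k\}$, the sets $U_k$ are defined as in Step 2 of Algorithm 2.1.

**Theorem 5.1** *There is an absolute constant $X_0$ with the following property. Let $L,R,\varepsilon>0$, $\Lambda\ge1$, $X=LR/(\Lambda\varepsilon)\ge X_0$, and $n\ge X$. Then there are a point $x_0\in\mathbb R^n$ and a $C^\infty$ map $h\in\mathcal H(L,R,x_0)$ with $h(0)=0$ such that every sequence starting at $x_0$ with*

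$$\|x_k\|\le\|x_0\|,\qquad x_k-x_{k+1}\in\overline{\operatorname{cone}}\;h(U_k)\quad\text{for all }k \tag{5.8}$$

*satisfies*

$$\|h(w)\|>\varepsilon\quad\text{for all }w\in U_k\text{ and all }k\le X^2/(\log X)^{88}. \tag{5.9}$$

*In particular, (5.9) holds for every instance of Algorithm 2.1 that satisfies Assumption 1.*

*Proof* By scaling the variables and the values, we may take $L=1$ and $R=2$, so that $X=2/(\Lambda\varepsilon)$. Let $p$ be the largest integer with $16p^72^p\le X$. Then $p\le2\log X$ and $2^p\ge X/(32(p+1)^7)$. For large $X_0$, it follows that

$$N\ge X^2/(\log X)^{88},\qquad\dim\mathbb H=p^3(2^p+p)+1<n,\qquad8\Lambda\varepsilon p^7\le r. \tag{5.10}$$

Identify $\mathbb H$ isometrically with a subspace of $\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto it. Since $F$ is smooth and monotone, $I+4\varepsilon F$ has a smooth nonexpansive inverse on $\mathbb H$. Define

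$$y(w)=(I+4\varepsilon F)^{-1}\Pi w,\qquad h(w)=4\varepsilon F(y(w))=\Pi w-y(w),\qquad x_0=\bar x.$$

For $y=y(w)$ and $y'=y(w')$, we have

$$\langle h(w)-h(w'),w-w'\rangle-\|h(w)-h(w')\|^2=4\varepsilon\langle F(y)-F(y'),y-y'\rangle\ge0. \tag{5.11}$$

Also, $h(0)=0$ and $\|x_0\|=1$. Hence $h\in\mathcal H(1,2,x_0)$.

A sequence that satisfies (5.8) lies in the unit ball of $\mathbb H$. Therefore $\|h(x_k)\|\le4\varepsilon p^7$. For $w\in B_k$, (5.10) gives $\|w-x_k\|\le r$ and

$$\|y(w)-x_k\|\le\|w-x_k\|+\|h(x_k)\|\le4(\Lambda+1)\varepsilon p^7\le r.$$

Thus $h(B_k)\subset4\varepsilon V(x_k)$. Lemma 5.1 applies and gives $\|h(w)\|\ge4\varepsilon/3$ on $U_k$ for $k\le N$.

The last assertion follows from Lemma 2.1 and (1.4) with $z=0$. □

The next theorem shows that averaging, or any other way of forming the output, does not avoid this bound.

**Theorem 5.2** *Let $L,R,\varepsilon,\Lambda,X$, and $n$ be as in Theorem 5.1, and let Algorithm 2.1 satisfy Assumption 1. For every $k\le X^2/(\log X)^{88}$, there are $x_0$ and $\tilde h\in\mathcal H(L,R,x_0)$ such that the output of the algorithm for $\tilde h$ satisfies*

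$$\|\tilde h(\hat x_k)\|>\varepsilon.$$

*Proof* We keep the normalization and notation of the preceding proof. Run the algorithm on $h$, and put $\hat x=\hat x_k$ and $\hat y=y(\hat x)$. If $\|h(\hat x)\|>\varepsilon$, take $\tilde h=h$. Otherwise, $\|F(\hat y)\|\le1/4$.

Let $w\in B_j$ with $j\le k$, and put $y=y(w)$ and $\gamma=\gamma_{t_j+1}$. By Lemma 5.1 and (4.3), we have $\langle F(\hat y)-F(y),\gamma\rangle\ge0.09$. By (3.6) and (4.3),

$$0.09\le\langle\tau(\hat y)-\tau(y),(\sigma I-K)\gamma\rangle+Cp^8r\le C\|\tau(\hat y)-\tau(y)\|+Cp^8r.$$

So $\|\tau(\hat y)-\tau(y)\|\ge c_0$ for an absolute constant $c_0>0$. Since $\sigma=p^2r$ and $\varepsilon\le r$, (3.5) and (5.11) give, for all $w\in U_k$,

$$\langle h(\hat x)-h(w),\hat x-w\rangle-\|h(\hat x)-h(w)\|^2\ge4c_0^2\varepsilon\sigma\ge2\varepsilon r+4\varepsilon^2. \tag{5.12}$$

Choose a unit vector $d\perp\mathbb H$ with $\langle d,\hat x\rangle\ge0$. Put $z=-2\varepsilon d$, and define

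$$\tilde h=h\text{ on }U_k,\qquad\tilde h(\hat x)=h(\hat x)+2\varepsilon d,\qquad\tilde h(z)=0.$$

We check (2.1) for the new pairs of points. For $\hat x$ and $w\in U_k$, it follows from (5.12), because $\langle d,\hat x-w\rangle\ge-r$ and $h$ takes its values in $\mathbb H$. For $w$ and $z$, we have $\langle h(w),w-z\rangle=\langle h(w),w\rangle\ge\|h(w)\|^2$. For $\hat x$ and $z$, we have

$$\langle\tilde h(\hat x),\hat x-z\rangle\ge\|h(\hat x)\|^2+4\varepsilon^2=\|\tilde h(\hat x)\|^2.$$

These inequalities also show that the definition is consistent. Since $\|x_0-z\|\le2$, the map extends to $\tilde h\in\mathcal H(1,2,x_0)$. It agrees with $h$ on $U_k$, so the algorithm again returns $\hat x$. However, $\|\tilde h(\hat x)\|\ge2\varepsilon$. □

## 6 Results and discussion

### 6.1 Sharpness of the exponent

The matching upper bound is classical [7]. Put $\lambda=\Lambda/L$ and $x_{k+1}=(I+\lambda h)^{-1}x_k$. Monotonicity gives $\|h(x_{k+1})\|\le\|h(x_k)\|$. Hence $x_{k+1}$ lies in $B_k$ and is determined by the values of $h$ on this ball. For every zero $z$, monotonicity also gives

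$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\lambda^2\|h(x_{k+1})\|^2.$$

Thus Assumption 1 holds, and $\|h(x_k)\|\le LR/(\Lambda\sqrt k)$. For $X\ge X_0$ and $n\ge X$, the best worst-case number of iterations in our class therefore lies between

$$X^2/(\log X)^{88}\qquad\text{and}\qquad\lceil X^2\rceil.$$

For fixed $\Lambda$, the exponent 2 is also exact for the number of evaluations. Indeed, by (2.1), the explicit iteration $x_{k+1}=x_k-h(x_k)/L$ is Fejér monotone and satisfies $\|h(x_k)\|\le LR/\sqrt{k+1}$.

### 6.2 Algorithms covered

The theorems apply to Algorithm 5.1 of [4] and to every modification of it that keeps (1.3) and (1.4). A modification may replace the direction or the line search, over-relax the projection, or project onto the intersection of all earlier half-spaces. It may also use any number of evaluations in each trust region.

The map in Theorem 5.1 does not depend on the algorithm. That theorem therefore also holds for randomized algorithms that satisfy Assumption 1 for every value of the random seed.

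Since $I-2h/L$ ranges over the nonexpansive maps, the results apply to fixed point iterations as well. Consider a Fejér monotone iteration that evaluates a nonexpansive map only at its iterates, and take $X=\sqrt k(\log k)^{44}$. For large $k$ and $n\ge X$, its worst-case fixed point residual after $k$ steps is at least $R/(\sqrt k(\log k)^{44})$. The Krasnosel'skiĭ–Mann iteration is thus optimal in this class up to the logarithmic factor.

### 6.3 The role of the assumptions

*Fejér monotonicity.* The Halpern iteration

$$x_{k+1}=\frac{x_0}{k+2}+\frac{k+1}{k+2}\Big(x_k-\frac2Lh(x_k)\Big)$$

is an instance of Algorithm 2.1, and it satisfies $\|h(x_k)\|\le LR/(k+1)$ [10]. So Assumption 1 cannot be omitted.

*The trust region.* Without (1.3), an algorithm could keep $x_k=x_0$ and run the Halpern iteration at its trial points. Our theorems exclude acceleration only when the trial steps are bounded. They show that a Fejér monotone algorithm with $O(LR/\varepsilon)$ iterations in all dimensions needs $\Lambda\ge(LR/\varepsilon)^{1/2-o(1)}$.

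*The dimension.* Let $x_{k+1}$ be the projection of $x_k$ onto

$$P_k=\{z:\langle h(x_j),x_j-z\rangle\ge\|h(x_j)\|^2/L\text{ for all }j\le k\}.$$

These sets are nested and contain all zeros of $h$. Hence Assumption 1 holds, and $\|x_{k+1}-x_m\|\le\|x_k-x_m\|$ for all $m>k$. A sequence with the latter property is called self-contracted. By [23], its length is at most $c_n$ times its diameter, where $c_n$ depends only on $n$. Since $\|x_{k+1}-x_k\|\ge\|h(x_k)\|/L$, we obtain

$$\min_{j<k}\|h(x_j)\|\le2c_nLR/k.$$

Thus the dimension in the theorems must grow with $X$.

## 7 Conclusion

This paper studies the algorithms for monotone equations that are Fejér monotone and have the trust region property. For $X=LR/(\Lambda\varepsilon)\ge X_0$ and $n\ge X$, we obtain the following conclusions.

(i) The optimal deterministic worst-case complexity of these algorithms on cocoercive equations is $X^{2-o(1)}$. For fixed $\Lambda$, no direction, line search, or amount of memory improves the exponent of the classical algorithms.

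(ii) One smooth equation is hard for the iterates and trial points of all these algorithms. An algorithm that reduces their residuals faster must leave the cone (2.2) or move farther from the solution $0$ than it started.

(iii) The result is asymptotic. The constant $X_0$ given by the proof is very large, and the power 88 has not been optimized. We do not know whether the logarithmic factor can be removed, or what the optimal complexity is when $n$ grows more slowly than $X$.
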